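# A SHORT PROOF OF A BASIC THEOREM ON MINIMAX MULTIPLE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract** For $m$ classes described only by their mean vectors and covariance matrices, Kitahara, Mizuno, and Nakata [6] choose linear classifiers by maximizing the worst-case pairwise probability of correct classification. They prove that the optimal value is zero if two means coincide, and that otherwise it is positive and every optimal solution classifies all the means correctly. Their proof rests on a sharp multivariate Chebyshev bound and on an induction that applies the separating hyperplane theorem at each step.

We give a short proof that needs none of these tools. It uses one explicit distribution, the nearest-mean classifier, and the Cauchy–Schwarz inequality. The proof also covers singular covariance matrices and gives an explicit lower bound on the optimal value.

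**Keywords:** Optimization, multiple classification, minimax approach, nearest-mean classifier

## 1. Introduction

A classifier often has to be chosen without knowing the distributions of the classes. If their first two moments are known, it can be judged by its performance under the least favorable distributions with those moments.

Lanckriet et al. [7] develop this idea for two classes in the Minimax Probability Machine (MPM). They evaluate the worst-case probability of a half-space by a theorem of Marshall and Olkin [8], and they obtain the best linear classifier by second order cone programming. Among later studies, Huang et al. [5] allow different accuracies for the two classes, and Hoi and Lyu [4] treat several classes by combining binary machines.

Kitahara, Mizuno, and Nakata [6] handle all the classes in one optimization problem. Their Theorem 3.1 says that this problem has a positive optimal value exactly when the means are distinct, and that an optimal solution then assigns each mean to its own class. This theorem underlies their reduction to a parametric second order cone program.

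The only earlier proof that we know is the one in [6], which depends on two lemmas. The first is the exact worst-case formula from [7]. The second provides linear classifiers that separate any $m$ distinct points. It is proved by induction on $m$: each step forms a convex hull of half lines in $\Re^{n+1}$, shows that a new point lies outside it, separates the two by a hyperplane, and perturbs the hyperplane so that it is not vertical.

In this paper, we prove the theorem without either lemma. A distribution with a given covariance matrix can have almost all of its mass at its mean, so any positive guarantee forces the means to be classified correctly. Conversely, when the means are distinct, assigning each sample to the nearest mean already has a positive guarantee.

The ingredients are classical. The linearity of the nearest-mean rule is a textbook fact [2], and it corresponds to the description of a Voronoi diagram by an envelope of hyperplanes [3]. See Borgwardt [1] for the use of such diagrams in multiple classification. Our Cauchy–Schwarz step is the usual second moment proof of Cantelli's inequality. Putting most of the mass at the mean is the familiar way to show that Chebyshev's inequality is sharp, and Vandenberghe et al. [9] construct extremal distributions in much greater generality. Our contribution is the observation that these elementary facts suffice for the whole theorem.

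Section 2 recalls the problem. Section 3 gives the proof and some remarks, and Section 4 concludes. The Appendix verifies a supplementary example, which the proof does not use.

## 2. A Minimax Approach to Multiple Classification

In this section, we recall the setting of [6].

Let $m\ge 2$ and $M=\{1,\dots,m\}$. Class $i\in M$ has a mean vector $\mu_i\in\Re^n$ and a covariance matrix $\Sigma_i$. These matrices are positive definite in [6], but we only need them to be positive semidefinite. We write $x\sim(\mu_i,\Sigma_i)$ when the random vector $x$ has this mean and covariance, its distribution being otherwise arbitrary.

Each class receives a linear classifier $f_i(z)=a_i^Tz+b_i$, and a sample is assigned to a class whose classifier is smallest. Thus Class $i$ is the unique choice on the region

$$
R_i=\{z\in\Re^n \mid f_i(z)<f_j(z)\ \text{ for all } j\in M,\ j\ne i\}.
$$

These regions are pairwise disjoint. The problem, numbered (3.8) in [6], is

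$$
\begin{array}{ll}
\max & \beta\\
\text{subject to} & \displaystyle\inf_{x\sim(\mu_i,\Sigma_i)}\Pr\{f_i(x)<f_j(x)\}\ge\beta,\quad i,j\in M,\ j\ne i,
\end{array}
\tag{2.1}
$$

with variables $\beta\in[0,1]$ and $(a_i,b_i)\in\Re^n\times\Re$ $(i\in M)$. Its optimal value $\beta_*$ is the supremum of the feasible values of $\beta$. The value $\beta=0$ is always feasible.

## 3. Basic Properties of the Minimax Problem

We prove the theorem in Section 3.1 and comment on its statement in Section 3.2.

### 3.1. A direct proof of the theorem

**Theorem 3.1** *The problem (2.1) has the following properties.*

*(a) Every feasible solution with $\beta>0$ satisfies $\mu_i\in R_i$ for all $i\in M$.*

*(b) If $\mu_i=\mu_j$ for some $i\ne j$, then $\beta_*=0$.*

*(c) If the means are distinct, then*

$$
\beta_*\ge\frac{d^2}{d^2+4\lambda}>0,
\tag{3.1}
$$

*where $d=\min_{i\ne j}\|\mu_i-\mu_j\|$ and $\lambda$ is the largest of the eigenvalues of $\Sigma_1,\dots,\Sigma_m$. In this case every optimal solution satisfies $\mu_i\in R_i$ for all $i\in M$.*

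Parts (b) and (c) contain Theorem 3.1 of [6].

**Proof:** (a) Fix $i$ and put $\epsilon=\beta/2$. Let $x$ equal $\mu_i$ with probability $1-\epsilon$, and otherwise draw it from the normal distribution $N(\mu_i,\Sigma_i/\epsilon)$. Then $x\sim(\mu_i,\Sigma_i)$. If $f_i(\mu_i)\ge f_j(\mu_i)$ for some $j\neq i$, then

$$
\Pr\{f_i(x)<f_j(x)\}\le\Pr\{x\ne\mu_i\}\le\epsilon<\beta,
$$

which contradicts feasibility.

(b) A common mean cannot lie in both $R_i$ and $R_j$. By (a), no positive $\beta$ is feasible.

(c) Take the nearest-mean classifiers

$$
f_i(z)=\|z-\mu_i\|^2-\|z\|^2=-2\mu_i^Tz+\|\mu_i\|^2,\quad i\in M.
$$

For $j\ne i$ and any $x\sim(\mu_i,\Sigma_i)$, put $v=\mu_i-\mu_j$ and

$$
y=f_j(x)-f_i(x)=\|v\|^2+2v^T(x-\mu_i).
$$

Then $\mathrm E[y]=\|v\|^2>0$ and $\mathrm E[y^2]=\|v\|^4+4v^T\Sigma_iv$. The Cauchy–Schwarz inequality gives

$$
\mathrm E[y]\le\mathrm E\big[y\,\mathbf 1_{\{y>0\}}\big]\le\sqrt{\mathrm E[y^2]\,\Pr\{y>0\}}.
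\tag{3.2}
$$

Since $v^T\Sigma_iv\le\lambda\|v\|^2$ and $\|v\|\ge d$, it follows that

$$
\Pr\{f_i(x)<f_j(x)\}\ge\frac{\|v\|^4}{\|v\|^4+4v^T\Sigma_iv}\ge\frac{d^2}{d^2+4\lambda}.
$$

This proves (3.1). An optimal solution therefore has $\beta>0$, and (a) applies to it. □

### 3.2. Remarks on the statement

The bound (3.1) involves neither $m$ nor $n$, and no better bound in terms of $d$ and $\lambda$ alone is possible. Indeed, for two classes with distinct means and positive definite covariance matrices, Lanckriet et al. [7] show that $\beta_*=1/(1+\tau^2)$, where

$$
\tau=\min\{\|\Sigma_1^{1/2}a\|+\|\Sigma_2^{1/2}a\| \mid (\mu_2-\mu_1)^Ta=1\}.
$$

If $\Sigma_1=\Sigma_2=\lambda I$, then $\tau=2\sqrt\lambda/d$, and $\beta_*$ equals the bound in (3.1).

Like the theorem in [6], Theorem 3.1 describes every optimal solution without asserting that one exists. The next example shows that such an assertion cannot be added.

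**Proposition 3.1** *Let $n=2$, $m=4$, and*

$$
\mu_1=(-2,1),\quad \mu_2=(2,1),\quad \mu_3=(-2,-1),\quad \mu_4=(2,-1),
$$

$$
\Sigma_1=\Sigma_4=I,\qquad \Sigma_2=\Sigma_3=\mathrm{diag}(9,1).
$$

*Then $\beta_*=1/2$, and no feasible solution of (2.1) attains this value.*

The proof is given in the Appendix. The example does not affect the bisection algorithm of [6], which seeks only an approximate optimum. Theorem 3.1(a) applies to every feasible solution with $\beta>0$ that the algorithm finds.

## 4. Conclusions

We have given a short and self-contained proof of the theorem of Kitahara, Mizuno, and Nakata [6]. A distribution concentrated at the mean shows that a positive guarantee requires correct classification of the means. The nearest-mean rule provides such a guarantee whenever the means are distinct. The same argument allows singular covariance matrices and yields the sharp bound (3.1), which can serve as the initial lower endpoint in the bisection algorithm of [6].

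In view of Proposition 3.1, a topic for further study is to characterize the data for which (2.1) has an optimal solution.

## A. Proof of Proposition 3.1

We first prove a special case of the description of the constraints by ellipsoids in [7].

**Lemma A.1** *Let $\mu\in\Re^2$, let $\Sigma$ be positive definite, and let $g$ be an affine function with $\inf_{x\sim(\mu,\Sigma)}\Pr\{g(x)>0\}\ge1/2$. Then $g\ge0$ on the ellipse $E=\{\mu+\Sigma^{1/2}w \mid \|w\|\le1\}$.*

**Proof:** Choose an orthogonal matrix $Q$ such that $g(\mu+\Sigma^{1/2}Qw)=c+\sigma w_1$ with $\sigma\ge0$. The minimum of $g$ on $E$ is $c-\sigma$. If it is negative, then $c-\sigma s<0$ for some $s\in(0,1)$.

Let $w_1$ equal $-s$ with probability $1/(1+s^2)$ and $1/s$ otherwise. Let $w_2$ be an independent standard normal variable. Then $w\sim(0,I)$, so $x=\mu+\Sigma^{1/2}Qw\sim(\mu,\Sigma)$. But $\Pr\{g(x)>0\}\le s^2/(1+s^2)<1/2$, a contradiction. □

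**Proof of Proposition 3.1:** For $t>0$, take

$$
f_1=-z_2+t(z_1+1),\quad f_2=-z_2,\quad f_3=z_2+t(z_1-1),\quad f_4=z_2.
$$

Let $y=f_j(x)-f_i(x)$, where $j\ne i$ and $x\sim(\mu_i,\Sigma_i)$. If $\{i,j\}$ is $\{1,2\}$ or $\{3,4\}$, the mean and the standard deviation of $y$ are both $t$ or both $3t$. For the other pairs, both tend to $2$ as $t\to0$. Hence $\mathrm E[y]>0$ for small $t$, and $\mathrm E[y]^2/\mathrm E[y^2]\to1/2$ for every pair. The inequality (3.2) holds for any square integrable $y$, so $\beta_*\ge1/2$.

Now suppose that some classifiers $f_1,\dots,f_4$ are feasible with $\beta\ge1/2$. Let $E_i$ be the ellipse associated with $(\mu_i,\Sigma_i)$. By Lemma A.1, $f_j-f_i$ is nonnegative on $E_i$ and nonpositive on $E_j$. If these ellipses touch at a point, then $f_j-f_i$ is zero there and attains its minimum over $E_i$ there. It therefore vanishes on the whole tangent line at that point. We have four such contacts.

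| Ellipses | Point of contact | Consequence |
|---|---|---|
| $E_1,E_3$ | $(-2,0)$ | $f_1=f_3$ on the line $z_2=0$ |
| $E_2,E_4$ | $(2,0)$ | $f_2=f_4$ on the line $z_2=0$ |
| $E_3,E_4$ | $(1,-1)$ | $f_3=f_4$ on the line $z_1=1$ |
| $E_1,E_2$ | $(-1,1)$ | $f_1=f_2$ on the line $z_1=-1$ |

The first three rows give $f_1=f_3=f_4=f_2$ at $(1,0)$. By the last row, the affine function $f_1-f_2$ also vanishes on a line that misses this point, so it is identically zero. Then $\Pr\{f_1(x)<f_2(x)\}=0$, which contradicts feasibility. Thus every feasible $\beta$ is less than $1/2$. □
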